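# Optimal Approximation Ratios for Submodular Load Balancing with Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** In submodular load balancing with submodular penalties, each of $n$ elements is assigned to one of $m\le n$ sets or rejected, and the maximum load plus the rejection penalty is minimized. The load and penalty functions are normalized, nondecreasing and submodular, and are given by value oracles. Liu, Xing and Li obtained the ratio $m+1$ for heterogeneous loads and $\min\{m,\lceil n/m\rceil+1\}$ for homogeneous loads, and asked whether the gap between $m+1$ and the lower bound $m$ can be closed. We close it with an $m$-approximation algorithm. We also determine the best polynomial-time ratio for all $n$ and $m$, up to constant factors. It is $\Theta(\min\{m,\sqrt{n/\log n}\})$ in the heterogeneous setting and
$$\Theta\left(\min\left\{m,\ \frac{n}{m\log n}\log\left(2+\frac{m^2\log n}{n}\right)\right\}\right)$$
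in the homogeneous setting. The constants in the lower bounds depend on the degree of the polynomial bounding the number of queries. All our algorithms are deterministic, and their approximation factor multiplies only the optimal load: the optimal penalty enters with coefficient one.

**Keywords:** load balancing; submodular penalties; Lovász extension; approximation algorithm; value oracle

## 1. Introduction

Load balancing asks for an assignment of $n$ elements to $m$ sets that minimizes the largest load. The setting is homogeneous if all sets have the same load function, and heterogeneous if the functions may differ. For additive loads, the homogeneous problem goes back to Graham's list scheduling [1] and has a polynomial-time approximation scheme [2]. The heterogeneous problem has a 2-approximation [3]. Bartal et al. [4] introduced the option of rejecting elements at a penalty.

Svitkina and Fleischer [5] studied submodular loads without rejection. In the homogeneous setting they gave a deterministic $\min\{m,\lceil n/m\rceil\}$-approximation and a randomized $O(\sqrt{n/\log n})$-approximation. The latter is optimal for the worst value of $m$. In the heterogeneous setting they obtained a randomized $O(\sqrt{n\log n})$-approximation, and Goemans et al. [6] obtained the ratio $O(\sqrt n\log n)$ by ellipsoidal approximation. Wei et al. [7] gave a heterogeneous $m$-approximation and ruled out the ratio $(1-\varepsilon)m$ for $m=o(\sqrt{n/\log n})$.

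Liu, Xing and Li [8] added a submodular rejection penalty. They proved the ratios $m+1$ (heterogeneous) and $\min\{m,\lceil n/m\rceil+1\}$ (homogeneous), and left the gap between $m$ and $m+1$ open. The standard ways of handling penalties do not close this gap. The framework of Li et al. [9] turns an LP-based ratio $\alpha$ for a covering problem into $1/(1-e^{-1/\alpha})$, which exceeds $m+1/2$ when $\alpha=m$. Treating the penalty as one more load function loses a factor of two, and gives $O(\sqrt{n\log n})$ by [5].

This paper improves both results of [8]. Call an algorithm an *$(\alpha,1)$-approximation* if its output has value at most $\alpha L+P$ whenever some solution has maximum load $L$ and penalty $P$. Such an algorithm is in particular an $\alpha$-approximation. After scaling the penalty, this is the Lagrangian multiplier preserving property used for prize-collecting problems [10].

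Logarithms are to base 2, and throughout we write
$$\lambda=\lceil\log n\rceil,\qquad u=\frac{m^2\lambda}{n},\qquad H=\frac{n\log(2+u)}{m\lambda}. \tag{1}$$

**Table 1.** Approximation ratios. The upper bounds of this paper are deterministic $(\alpha,1)$-approximations.

| Setting | Liu, Xing and Li [8] | This paper | Lower bound |
|---|---|---|---|
| Heterogeneous, $m=o(\sqrt{n/\log n})$ | $m+1$ | $m$ | $(1-o(1))m$ [7] |
| Heterogeneous, all $m\le n$ | $m+1$ | $\min\{m,O(\sqrt{n/\log n})\}$ | $\Omega(\min\{m,\sqrt{n/\log n}\})$, cf. [5,7] |
| Homogeneous, all $m\le n$ | $\min\{m,\lceil n/m\rceil+1\}$ | $\min\{m,\lceil n/m\rceil,O(H)\}$ | $\Omega(\min\{m,H\})$ |

Even without penalties, the homogeneous bound beats both bounds of [5] by an unbounded factor when $m=\omega(\sqrt{n/\log n})$ and $m\le n^{1/2+o(1)}$. For $m=\Theta(\sqrt{n\log n})$, the gain is a factor $\Theta(\log n/\log\log n)$.

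The $m$-approximation rounds the cost allocation relaxation of Chekuri and Ene [11]. Each set has its own threshold, and the thresholds are tied together by a common load budget. The other two bounds come from a round-or-cut scheme, in the spirit of Carr et al. [12], whose convergence proof is the perceptron argument [13]. As in [5], we find cheap sets by minimizing a submodular function minus a modular one, but we replace random sampling by an enumeration of blocks. Covering in rounds follows [5,14], and the greedy analysis within a round is that of maximum coverage with group budgets [15]. The lower bound uses the hidden partition construction of [5,7], with parameters chosen for every $m$.

Section 2 gives the definitions and lower bounds. Sections 3 and 4 treat the heterogeneous and homogeneous settings. Section 5 concludes.

## 2. Preliminaries

Let $V$ be a set of $n\ge2$ elements. A function $f:2^V\to\mathbb R$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$. It is *polymatroid* if it is also nondecreasing and $f(\emptyset)=0$. Polymatroid functions are subadditive, that is, $f(S\cup T)\le f(S)+f(T)$. We write $f(v)$ for $f(\{v\})$ and $I_S$ for the characteristic vector of $S$.

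An instance consists of polymatroid load functions $f_1,\dots,f_m$, where $1\le m\le n$, and a polymatroid penalty function $\pi$. A solution is a partition $(A_1,\dots,A_m,R)$ of $V$, with empty parts allowed. Its value is
$$\max_i f_i(A_i)+\pi(R),$$
and OPT denotes the minimum value. When analyzing an algorithm, we fix an arbitrary solution $(A_1^*,\dots,A_m^*,R^*)$ and put
$$A^*=V\setminus R^*,\qquad L=\max_i f_i(A_i^*),\qquad P=\pi(R^*).$$

The functions are rational-valued and are accessed through value oracles. Polynomial time means polynomial in $n$ and in the maximum encoding length of a function value. In this model, any submodular function can be minimized in polynomial time by a combinatorial algorithm [16].

We first prove the lower bounds. Part (b) below is a quantitative form of the bound of Wei et al. [7].

**Theorem 1.** *Let $K\ge1$, and consider a randomized algorithm that makes at most $n^K$ oracle queries. For each of the following values of $\rho$, there is a homogeneous instance with $\mathrm{OPT}>0$ on which the output has value at least $\rho\cdot\mathrm{OPT}$ with probability at least $1-2n^{-4}$:*

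*(a) $\rho=\min\{m,H\}/(2K+10)$;*

*(b) $\rho=m/(1+\varepsilon)$, provided that $\varepsilon:=\sqrt{3(K+5)u}\le1$.*

**Proof.** Put $p=\lceil n/m\rceil$, $\mu=p/m$ and $\beta=p/\rho$. Let $Y$ be binomial with $p$ trials and success probability $1/m$, so that its mean is $\mu$. We claim that
$$\beta\ge1\qquad\text{and}\qquad \Pr[Y>\beta]\le n^{-K-5}. \tag{2}$$

In case (b), we have $\beta=(1+\varepsilon)\mu$ and $\mu\ge\lambda/u\ge1$. The Chernoff bound $\Pr[Y>\beta]\le e^{-\varepsilon^2\mu/3}$ gives (2).

In case (a), let $\gamma=2K+10$. We use
$$\max\{1,\ u/\log(2+u)\}\ge\tfrac13\sqrt{2+u}.$$
This is clear for $u\le7$. For $u>7$, it follows from $u\ge\frac79(2+u)$ and $\log t\le2\sqrt t$. Since $m/H=u/\log(2+u)$, we obtain
$$\frac\beta\mu=\gamma\max\left\{1,\frac mH\right\}\ge e\sqrt{2+u},\qquad \beta\ge\frac{\gamma n}{mH}=\frac{\gamma\lambda}{\log(2+u)}.$$
As $2+u\le2n^2$, we have $\log(2+u)\le3\lambda$, and so $\beta\ge1$. The Chernoff bound now gives
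$$\Pr[Y>\beta]\le(e\mu/\beta)^\beta\le(2+u)^{-\beta/2}\le2^{-\gamma\lambda/2}\le n^{-K-5}.$$
This proves (2).

Place each element independently and uniformly into one of the classes $Q_1,\dots,Q_m$. Let $\pi(S)=p|S|$, and define the matroid rank functions
$$f^\circ(S)=\min\{p,|S|\},\qquad f^Q(S)=\min\Big\{p,\ \sum_{i=1}^m\min\{|S\cap Q_i|,\lfloor\beta\rfloor\}\Big\}.$$
With load function $f^Q$, we have $1\le\mathrm{OPT}\le\beta$, as the solution $(Q_1,\dots,Q_m,\emptyset)$ shows. With load function $f^\circ$, every solution has value at least $p$.

Fix $S\subseteq V$ and a subset $S'\subseteq S$ of size $f^\circ(S)$. If $|S'\cap Q_i|\le\beta$ for all $i$, then
$$f^\circ(S)\ge f^Q(S)\ge f^Q(S')=f^\circ(S).$$
By (2), therefore, $\Pr[f^Q(S)\ne f^\circ(S)]\le mn^{-K-5}$.

Fix the random bits of the algorithm and run it on $f^\circ$. Its queries and its $m$ accepted sets do not depend on the classes. The two functions agree on all of these sets, except with probability at most $(n^K+m)mn^{-K-5}\le2n^{-4}$. When they agree, the run on $f^Q$ has the same output, of value at least $p=\rho\beta\ge\rho\cdot\mathrm{OPT}$. Averaging gives one choice of the classes for which this happens with the stated probability over the random bits. ∎

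**Corollary 1.** *In the heterogeneous setting, the conclusion of Theorem 1 holds with $\rho=\min\{m,\lfloor\sqrt{n/\lambda}\rfloor\}/(2K+10)$.*

**Proof.** Use construction (a) with $m'=\min\{m,\lfloor\sqrt{n/\lambda}\rfloor\}$ sets. The corresponding value of $H$ is at least $n/(m'\lambda)\ge m'$. Give each of the other $m-m'$ sets the load function $\pi$. Any solution that uses one of them has value at least $p$, so the same proof applies. ∎

## 3. Heterogeneous Setting

For $x\in[0,1]^V$, write $[x>t]=\{v:x(v)>t\}$.

**Definition 1.** The *Lovász extension* of a set function $g$ is $\hat g(x)=\int_0^1g([x>t])\,dt$. In particular, $\hat g(I_S)=g(S)$.

**Lemma 1** ([17]). *If $g$ is submodular, then $\hat g$ is convex. Order the elements so that $x(v_1)\ge x(v_2)\ge\cdots$, and let $S_j=\{v_1,\dots,v_j\}$. The vector $w(v_j)=g(S_j)-g(S_{j-1})$ satisfies $\hat g(x)=g(\emptyset)+w\cdot x$ and $\hat g(y)\ge g(\emptyset)+w\cdot y$ for all $y\in[0,1]^V$.*

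### 3.1. An $m$-approximation

Write $f_0=\pi$, and consider the relaxation
$$Z=\min\Big\{\sum_{i=0}^m\hat f_i(x_i)\ :\ \sum_{i=0}^mx_i(v)\ge1\ \ \forall v\in V,\quad x_0,\dots,x_m\in[0,1]^V\Big\}. \tag{3}$$
With one extra variable for each $\hat f_i(x_i)$, this is a linear program. Its inequalities have polynomial encoding length, and Lemma 1 provides a separation oracle. Hence the ellipsoid method solves it exactly in polynomial time [18].

Given an optimal solution of (3), an index $0\le i\le m$ and a budget $a\ge0$, define
$$t_i(a)=\min\{t\in[0,1]:f_i([x_i>t])\le a\},\qquad X_i(a)=[x_i>t_i(a)].$$
The minimum exists because $t\mapsto f_i([x_i>t])$ is a nonincreasing, right-continuous step function that vanishes at $t=1$.

**Theorem 2.** *Algorithm 1 runs in polynomial time and returns a solution of value at most*
$$\sum_{i=1}^mf_i(A_i^*)+\pi(R^*)\le mL+P.$$
*In particular, it is an $(m,1)$-approximation.*

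> **Algorithm 1: Rounding with a common budget.**
> 1. Find an optimal solution $(x_0,\dots,x_m)$ of (3).
> 2. Let $\mathcal A=\{f_i([x_i>t]):1\le i\le m,\ 0\le t\le1\}$.
> 3. For each $a\in\mathcal A$, form a solution as follows. Reject $R(a)=V\setminus\bigcup_{i=1}^mX_i(a)$, and assign every other element $v$ to the first $i\ge1$ with $v\in X_i(a)$.
> 4. Output the best of these solutions.

**Proof.** The set $\mathcal A$ contains $0$ and has at most $mn+1$ members, so the running time is polynomial. The characteristic vectors of $R^*,A_1^*,\dots,A_m^*$ are feasible for (3). It therefore suffices to prove that the output value ALG is at most $Z$.

For $t\in[0,1]$, we have $t<t_i(a)$ if and only if $a<f_i([x_i>t])$. Computing the area of this region in two ways gives
$$\int_0^\infty t_i(a)\,da=\int_0^1f_i([x_i>t])\,dt=\hat f_i(x_i),\qquad 0\le i\le m. \tag{4}$$

For any real $a\ge0$, the sets $X_1(a),\dots,X_m(a)$ are unchanged when $a$ is rounded down to a member of $\mathcal A$. Their loads are at most $a$. Hence
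$$\mathrm{ALG}\le a+\pi(R(a))\qquad\text{for all }a\ge0. \tag{5}$$

We may assume that $\mathrm{ALG}>0$. Let $0\le c<\mathrm{ALG}$ and $a\in[0,c]$. By (5),
$$\pi(R(a))>c-a\ge\pi(X_0(c-a)).$$
Since $\pi$ is nondecreasing, there is an element $v\in R(a)\setminus X_0(c-a)$. It lies in none of the sets $X_0(c-a),X_1(a),\dots,X_m(a)$, so
$$1\le\sum_{i=0}^mx_i(v)\le t_0(c-a)+\sum_{i=1}^mt_i(a).$$
Integrating the outer inequality over $a\in[0,c]$ and using (4) yields $c\le Z$. This holds for every $c\in[0,\mathrm{ALG})$, so $\mathrm{ALG}\le Z$. ∎

By Theorem 1(b), the factor $m$ cannot be replaced by $(1-\delta)m$ for any fixed $\delta>0$ when $m=o(\sqrt{n/\log n})$. This answers the question of [8].

### 3.2. Removing the penalty

For larger $m$, we reduce the problem to a covering task that does not involve $\pi$. For a load guess $B\ge0$, let
$$V(B)=\{v:\min_{1\le i\le m}f_i(v)\le B\}.$$
To *place an element $v\in V(B)$ singly* is to add it to a set $i$ with $f_i(v)\le B$. This raises the maximum load by at most $B$. For $W\subseteq V(B)$, define
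$$k_i(W)=\max\{|S|:S\subseteq W,\ f_i(S)\le B\},\qquad k(W)=\sum_{i=1}^mk_i(W).$$
These quantities are used only in the analysis. Note that $k(W)\ge1$ whenever $W\ne\emptyset$.

**Definition 2.** A set $W\subseteq V(B)$ is *$s$-sparse* if $W\neq\emptyset$ and $k(W)\le s|W|/2$. A *covering procedure with profile $h$* is a deterministic polynomial-time algorithm that receives $B>0$, $U\subseteq V(B)$ and $s\in\{2^{-1},\dots,2^{-\lambda}\}$. It returns either an $s$-sparse subset of $U$, or an assignment of all of $U$ with maximum load at most $h(s)B$.

We use a smoothed penalty. For $U\subseteq V(B)$, put
$$g(U)=\min_{A\subseteq V(B)}\big(\pi(V\setminus A)+B|A\setminus U|\big). \tag{6}$$

**Lemma 2.** *The function $g$ is submodular and can be evaluated by one submodular minimization. Adding an element to $U$ changes $g(U)$ by at most $B$ in absolute value. An assignment of $U$ with maximum load $\ell$ can be converted in polynomial time into a solution of value at most $\ell+g(U)$.*

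**Proof.** The expression in (6) is submodular in $A$, which gives the claim about evaluation. Let $A,A'$ be minimizers for $U,U'$. An element-by-element check shows that
$$|(A\cup A')\setminus(U\cup U')|+|(A\cap A')\setminus(U\cap U')|\le|A\setminus U|+|A'\setminus U'|.$$
Together with the submodularity of $A\mapsto\pi(V\setminus A)$, this gives $g(U\cup U')+g(U\cap U')\le g(U)+g(U')$.

For each fixed $A$, adding an element to $U$ changes the expression in (6) by at most $B$. The same is therefore true of the minimum.

Finally, let $A$ be a minimizer for $U$. Keep the given assignment on $A\cap U$, place the elements of $A\setminus U$ singly, and reject $V\setminus A$. The value is at most $\ell+B|A\setminus U|+\pi(V\setminus A)=\ell+g(U)$. ∎

**Theorem 3.** *Given a covering procedure with profile $h$, let $\Gamma=\sum_{j=1}^\lambda2^{-j}h(2^{-j})$. Then Algorithm 2 is a deterministic polynomial-time $(2\Gamma+4,1)$-approximation.*

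> **Algorithm 2: Round or cut.**
> 1. Record the solution that places the elements of $V(0)$ singly and rejects the rest.
> 2. For each positive number $B=2^jf_i(v)$ with $0\le j\le\lambda$, $1\le i\le m$ and $v\in V$, set $x=0\in[0,1]^{V(B)}$ and perform the following iteration $n^2+1$ times.
>    - (a) For each $j=1,\dots,\lambda$ and each distinct set $U=[x>t]$ with $2^{-j}\le t<2^{1-j}$, call the covering procedure on $(B,U,2^{-j})$. For each distinct set $U=[x>t]$ with $0\le t<2^{-\lambda}$, assign $U$ by placing its elements singly.
>    - (b) Convert each assignment obtained into a solution by Lemma 2, and record it.
>    - (c) If some call returned a sparse set $W$, put $d=I_W$. Otherwise put $d=w/B$, where $w$ is the vector of Lemma 1 for $g$ at $x$.
>    - (d) Replace $x$ by $x-d/n$, and clip every coordinate to $[0,1]$.
> 3. Output the best recorded solution.

**Proof.** Each vector $x$ has at most $n+1$ level sets. Each of its coordinates is a sum of $O(n^2)$ rationals of polynomial encoding length. Thus the running time is polynomial.

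If $L=0$, then $A^*\subseteq V(0)$, and the solution of Step 1 has value at most $P$. Suppose that $L>0$, and let $\ell$ be the largest value $f_i(v)$ with $v\in A_i^*$. Then $\ell\le L\le n\ell$, so some guess satisfies $L\le B\le2L$. Fix this guess. We have $A^*\subseteq V(B)$, and $x^*=I_{A^*}$ satisfies $\hat g(x^*)=g(A^*)\le P$.

Call an iteration *good* if no sparse set is returned and $\hat g(x)\le P+B$. We claim that every other iteration satisfies
$$d\cdot(x-x^*)\ge1. \tag{7}$$

Suppose first that $d=I_W$, where the $s$-sparse set $W$ was returned by a call with parameter $s$. Every $v\in W$ has $x(v)>s$, so $d\cdot x\ge s|W|\ge2k(W)$. Since $f_i(A_i^*\cap W)\le B$ for all $i$, we also have $d\cdot x^*\le k(W)$. Now (7) follows from $k(W)\ge1$.

Otherwise $d=w/B$ and $\hat g(x)>P+B$. Lemma 1 gives $w\cdot(x-x^*)\ge\hat g(x)-\hat g(x^*)>B$, which again proves (7).

In both cases $\|d\|^2\le n$, by Lemma 2 in the second case. Clipping does not increase the distance to $x^*$. Hence, after an iteration that is not good, the new vector $x'$ satisfies
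$$\|x'-x^*\|^2\le\|x-x^*\|^2-\frac2n+\frac1n=\|x-x^*\|^2-\frac1n.$$
Initially $\|x-x^*\|^2\le n$, so at least one of the $n^2+1$ iterations is good.

In a good iteration, every $t\in[0,1)$ gives a recorded solution. Its value is at most $g([x>t])+h(2^{-j})B$ if $2^{-j}\le t<2^{1-j}$ with $1\le j\le\lambda$. It is at most $g([x>t])+nB$ if $t<2^{-\lambda}$. Averaging over $t$ shows that some recorded solution has value at most
$$\hat g(x)+\Gamma B+n2^{-\lambda}B\le P+(\Gamma+2)B\le P+(2\Gamma+4)L.\qquad∎$$

### 3.3. An $O(\sqrt{n/\log n})$-approximation

The following search is used in both settings.

**Lemma 3** (block search). *Let $f$ be polymatroid, $B>0$ and $W\subseteq V$. Let $b,r,N$ be positive integers with $r\le N$. Using at most $n^2\binom Nr$ submodular minimizations, one can either*

*(i) find a nonempty $T\subseteq W$ with $|T|\le rb$ and $f(T)\le B|T|/r$; or*

*(ii) certify that every $S\subseteq W$ with $f(S)\le B$ satisfies $|S|\le(r-1)\lceil |W|/(Nb)\rceil$.*

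**Proof.** Split $W$ into $\lceil |W|/(Nb)\rceil$ groups of size at most $Nb$. Split each group into $N$ blocks of size at most $b$, allowing empty blocks. For every union $X$ of $r$ blocks from one group, and every $v\in X$, minimize $f(T)-B|T|/r$ subject to $v\in T\subseteq X$. A nonpositive minimum gives (i).

Suppose that all the minima are positive, and let $S\subseteq W$ satisfy $f(S)\le B$. If $S$ had $r$ elements in one group, they would form a subset $T$ of some $X$, with $f(T)\le B=B|T|/r$. This is impossible. So $S$ has at most $r-1$ elements in each group, which gives (ii). ∎

**Lemma 4.** *Let $f$ be polymatroid, $B>0$ and $W\subseteq V$, and let $a$ be a positive integer. In polynomial time one can find $C\subseteq W$ such that $f(C)\le4aB$ and every $S\subseteq W\setminus C$ with $f(S)\le B$ satisfies*
$$|S|\le\frac{|C|}{a}\left\lceil\frac{|W|}{\lambda a}\right\rceil.$$

**Proof.** Perform trials $r=1,2,\dots$, where trial $r$ starts from $T_r=\emptyset$. While $|T_r|<ar$, apply Lemma 3 to $W\setminus T_r$ with $b=a$ and $N=\max\{r,\lambda\}$. In outcome (i), add the returned set to $T_r$. In outcome (ii), end the trial and say that it *stalls*. Each search takes polynomial time, because $\binom Nr\le2^\lambda\le2n$.

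Every trial ends with $|T_r|<2ar$. By subadditivity, $f(T_r)\le B|T_r|/r\le2aB$.

Stop at the first trial $r$ that stalls. We have $r\le n+1$, since a trial that does not stall ends with $|T_r|\ge ar$. Return $C=T_{r-1}\cup T_r$, where $T_0=\emptyset$. Then $f(C)\le4aB$ and $|C|\ge a(r-1)$. If $S\subseteq W\setminus C$ and $f(S)\le B$, outcome (ii) for $W\setminus T_r$ gives
$$|S|\le(r-1)\left\lceil\frac{|W|}{\lambda a}\right\rceil\le\frac{|C|}a\left\lceil\frac{|W|}{\lambda a}\right\rceil.\qquad∎$$

**Theorem 4.** *Algorithm 3 is a covering procedure with profile*
$$h(s)=28\sqrt{\frac n{\lambda s}}+\frac{20(\lambda+1)}s.$$
*Consequently, the heterogeneous problem has a deterministic polynomial-time $(\alpha,1)$-approximation with $\alpha=\min\{m,O(\sqrt{n/\log n})\}$.*

> **Algorithm 3: Heterogeneous covering.** Input: $B$, $U$, $s$.
> 1. Set $W=U$ and $A_1=\dots=A_m=\emptyset$.
> 2. While $W\ne\emptyset$, perform the following round.
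>    - (a) Let $a$ be the least positive integer with $\frac1a\lceil |W|/(\lambda a)\rceil\le s/2$. Set $W'=W$.
>    - (b) For $i=1,\dots,m$, apply Lemma 4 to $(f_i,B,W',a)$, and move the resulting set $C_i$ from $W'$ to $A_i$.
>    - (c) If $|W'|>|W|/2$, return $W'$ as a sparse set. Otherwise set $W=W'$.
> 3. Return $(A_1,\dots,A_m)$.

**Proof.** Consider $W'$ at the end of Step 2(b). For each $i$, it is contained in the set that remained just after $C_i$ was removed. Lemma 4 and the choice of $a$ give $k_i(W')\le s|C_i|/2$. The sets $C_i$ are disjoint, so
$$k(W')\le\frac s2\big(|W|-|W'|\big).$$
If $|W'|>|W|/2$, this shows that $W'$ is $s$-sparse.

Number the rounds from $0$. Round $p$ starts with $|W|\le n2^{-p}$, so there are at most $\lambda+1$ rounds. Moreover,
$$\frac1a\left\lceil\frac{|W|}{\lambda a}\right\rceil\le\frac{|W|}{\lambda a^2}+\frac1a,$$
and both terms are at most $s/4$ once $a\ge\max\{2\sqrt{|W|/(\lambda s)},\,4/s\}$. Hence the chosen integer satisfies $a\le2\sqrt{|W|/(\lambda s)}+5/s$. As $1/s\le2n$, the running time is polynomial.

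Each round adds at most $4aB$ to each load. The final loads are therefore at most
$$4B\sum_{p=0}^\lambda\left(2\sqrt{\frac{n2^{-p}}{\lambda s}}+\frac5s\right)\le h(s)B.$$
For this profile,
$$\Gamma\le28\sqrt{n/\lambda}\sum_{j\ge1}2^{-j/2}+20\lambda(\lambda+1)=O(\sqrt{n/\log n}).$$
Apply Theorem 3, and take the better of its output and that of Algorithm 1. ∎

By Corollary 1, this ratio is optimal up to a constant factor for every $m\le n$.

## 4. Homogeneous Setting

Now let $f_1=\dots=f_m=f$. We begin with two elementary bounds. The first is obtained by Algorithm 2 of [8], and the second uses the even split of [5].

**Lemma 5.** *The homogeneous problem has a combinatorial polynomial-time $(\min\{m,\lceil n/m\rceil\},1)$-approximation.*

**Proof.** Choose $R$ to minimize the submodular function $f(V\setminus R)+\pi(R)$, and assign $V\setminus R$ arbitrarily. The value is at most $f(A^*)+P\le mL+P$.

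Next, for each $B\in\{0\}\cup\{f(v):v\in V\}$, split $V(B)$ into $m$ sets of size at most $\lceil n/m\rceil$ and reject the rest. For the largest such $B$ with $B\le L$, we have $A^*\subseteq V(B)$. This solution has value at most $\lceil n/m\rceil L+P$. Output the best solution found. ∎

With identical loads, a cheap set found by Lemma 3 can be given to any of the $m$ sets. This allows a single choice of the search parameters, tuned to $m$.

**Theorem 5.** *Algorithm 4 is a covering procedure for the homogeneous setting, with profile*
$$h(s)=\frac{2n}{m\lambda}\left(5+\log(2+u)+\log\frac1s\right)+\frac{5\lambda}s.$$

> **Algorithm 4: Homogeneous covering.** Input: $B$, $U$, $s$.
> 1. Set $D=\lceil4u/s\rceil$, $q=\lceil\log(3D)\rceil$, $r=\lceil\lambda/q\rceil$, $b=\lceil n/(rm)\rceil$, $N=Dr$ and $W=U$.
> 2. Apply Lemma 3 to $W$ repeatedly. In outcome (i), remove the returned set from $W$ and call it a *piece*. Stop at outcome (ii).
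> 3. If $|W|\ge4m\lambda/s$, return $W$ as a sparse set. Otherwise make each element of $W$ a piece.
> 4. Give each piece $T$ the weight $f(T)$. Assign the pieces one at a time to a set of least current total weight, and return this assignment.

**Proof.** Since $u\le n\lambda$ and $1/s\le2n$, the number $D$ is polynomially bounded. Also,
$$\binom Nr\le(eD)^r\le2^{qr}\le2^{\lambda+q}\le12nD.$$
Step 2 performs at most $n+1$ searches, so the running time is polynomial.

Since $1\le r\le\lambda$, we have
$$Db\ge\frac{4m^2\lambda}{ns}\cdot\frac n{rm}\ge\frac{4m}s.$$
At the end of Step 2, outcome (ii) therefore gives
$$k(W)\le m(r-1)\left\lceil\frac{|W|}{Drb}\right\rceil\le\frac{m|W|}{Db}+mr\le\frac{s|W|}4+m\lambda.$$
If $|W|\ge4m\lambda/s$, this is at most $s|W|/2$, so $W$ is $s$-sparse.

Otherwise, every piece has weight at most $bB$, and the total weight is at most $B(n/r+4m\lambda/s)$. When a piece is assigned, the set receiving it holds at most a $1/m$ fraction of the total weight [1]. By subadditivity, each final load is at most
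$$B\left(\frac n{rm}+\frac{4\lambda}s+b\right)\le B\left(\frac{2n}{rm}+\frac{5\lambda}s\right)\le B\left(\frac{2nq}{m\lambda}+\frac{5\lambda}s\right).$$
Finally, $q\le\log(6+24u/s)\le5+\log(2+u)+\log(1/s)$, which gives the stated profile. ∎

**Theorem 6.** *The homogeneous problem has a deterministic polynomial-time $(\alpha,1)$-approximation with*
$$\alpha=\min\{m,\ \lceil n/m\rceil,\ O(H)\},$$
*where $H$ is defined in (1). The algorithm does not use the ellipsoid method.*

**Proof.** We have $\sum_{j\ge1}2^{-j}=1$, $\sum_{j\ge1}j2^{-j}=2$ and $\log(2+u)\ge1$. Hence the profile of Theorem 5 satisfies
$$\Gamma\le\frac{2n}{m\lambda}\big(7+\log(2+u)\big)+5\lambda^2\le16H+5\lambda^2.$$
Taking the better of the solutions from Theorem 3 and Lemma 5 gives
$$\alpha=\min\{m,\ \lceil n/m\rceil,\ 32H+10\lambda^2+4\}.$$

If $m\le n^{2/3}$, then $H\ge n^{1/3}/\lambda$, so the third term is $O(H)$. If $m>n^{2/3}$, then $u\ge n^{1/3}$ and $\log(2+u)\ge\lambda/6$, so $\lceil n/m\rceil\le2n/m\le12H$. In both cases $\alpha=O(H)$.

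Apart from elementary operations, the algorithm uses only submodular minimization, for which the combinatorial algorithm of [16] suffices. ∎

By Theorem 1(a), this ratio is optimal up to a constant factor for every $m\le n$, even among randomized algorithms.

## 5. Conclusions and Future Work

For polymatroid functions given by value oracles, a submodular rejection penalty does not worsen the order of the best approximation ratio for load balancing. The ratio $m$ is achievable for all $m\le n$, and is asymptotically exact when $m=o(\sqrt{n/\log n})$. In general, the best polynomial-time ratio has order $\min\{m,\sqrt{n/\log n}\}$ for heterogeneous loads and $\min\{m,H\}$ for homogeneous loads. In each case the penalty has coefficient one. This coefficient cannot be lowered, because rejecting every element may be optimal.

We have not optimized the constants in Theorems 4 and 6, and the running times are polynomials of high degree. Faster algorithms with the same guarantees would be of interest. The optimal ratio under bounded curvature, a direction proposed in [8], is not addressed here.
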